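\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Mp}{\mathcal{M}_p}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On Arbitrary Even-Order Convexity of $w$-Optimization of the Split Covariance Intersection Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The split covariance intersection filter (split CIF) fuses two estimates using a weight $w$ chosen to minimize the size of the fused covariance. The log-determinant of this covariance is known to have non-negative second and fourth derivatives in $w$, and Li conjectured that every even-order derivative of the log-determinant and of the trace is non-negative. This note proves the conjecture. The inequalities are strict unless the covariance is constant, they also hold for the determinant itself, and they extend to any number of estimates along every line of positive weights. For each even order, we then determine all smooth functions of the determinant, all smooth functions of the trace, and all sums of a smooth function of the eigenvalues that have convexity of that order for all data. For two estimates, we identify exactly which determinant objectives occur when the dimension is free, and we locate a determinant-optimal or trace-optimal weight within $\varepsilon$ by $O(\log\log(1/\varepsilon))$ exact derivative evaluations, uniformly in the data and the dimension.
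\end{abstract}

\IEEEpeerreviewmaketitle

\section{Introduction}

The note \cite{Li2021} proves that the $w$-optimization problem of the split covariance intersection filter (split CIF) \cite{Julier2001} \cite{Li2013} is convex: if $\bP(w)$ is the fused covariance of two estimates, then $\ln\det\bP(w)$, and hence $\det\bP(w)$, has a non-negative second derivative. The paper \cite{Li2026a} shows that the fourth derivative of $\ln\det\bP(w)$ is non-negative too, and builds a nested Newton method on this fact. Both proofs expand the derivative and regroup its terms, which quickly becomes unmanageable as the order grows. In \cite{Li2026b}, Li conjectures that all even-order derivatives of $\ln\det\bP(w)$ and $tr\{\bP(w)\}$ are non-negative, and verifies this in the two cases where the split CIF reduces to the Kalman filter or to covariance intersection. In those cases $\bP(w)^{-1}$ is affine in $w$. To our knowledge, the general case has remained open.

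This note proves the conjecture in a stronger form. Theorem~\ref{th:main} covers any number of estimates, including the extended filter of \cite{Cros2025}, treats the determinant itself, settles the case of equality, and gives sharp inequalities between consecutive derivatives of the log-determinant and of the trace. Theorem~\ref{th:criteria} gives a necessary and sufficient condition for convexity of each even order within several families of smooth objective functions. For two estimates, Theorem~\ref{th:form} describes the possible determinant objectives, and Theorem~\ref{th:newton} bounds the number of evaluations needed for $w$-optimization independently of the data; no such bound is proved in \cite{Li2026a}.

The main step is to write the fused covariance as a block of the inverse of a larger matrix that is affine in the weights. This step rests on the classical variational description of parallel sums and Schur complements \cite{Anderson1969} \cite{Anderson1975}, which already yields ordinary convexity for any number of estimates; our contribution concerns the higher orders. The proof of the conjecture is elementary. Only Theorem~\ref{th:criteria} needs a deep external result, due to Hein\"avaara \cite{Heinavaara2025}.

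\section{The \textit{w}-optimization problem} \label{sec:problem}

All data are real, and inequalities between symmetric matrices refer to the positive semi-definite order. Let $\bP_{1d},\bP_{1i},\bP_{2d},\bP_{2i}\geq 0$ be $n\times n$ matrices with $\bP_{1d}+\bP_{1i}>0$ and $\bP_{2d}+\bP_{2i}>0$. As in \cite{Li2021}, for $w\in(0,1)$ put
\begin{align} \label{eq:two}
\bP_1(w) &= \bP_{1d}/w+\bP_{1i} \nonumber\\
\bP_2(w) &= \bP_{2d}/(1-w)+\bP_{2i} \nonumber\\
\bP(w) &= (\bP_1(w)^{-1}+\bP_2(w)^{-1})^{-1}
\end{align}
and extend $\bP$ to $[0,1]$ by continuity. The \textit{two-estimate problem} of dimension $n$ is to minimize an objective such as $\det\bP(w)$, $\ln\det\bP(w)$ or $tr\{\bP(w)\}$ over $[0,1]$.

The \textit{general problem} of dimension $n$ has positive weights $\mb{w}=(w_1,\dots,w_N)$. Its data are an $r\times n$ matrix $\mb{H}$ of rank $n$ and $r\times r$ matrices $\mb{Q}_0,\dots,\mb{Q}_N\geq0$ with a positive definite sum. The fused covariance is
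\begin{equation} \label{eq:general}
\bP(\mb{w})=\Big(\mb{H}^T\Big(\mb{Q}_0+\sum_{j=1}^N\frac{\mb{Q}_j}{w_j}\Big)^{-1}\mb{H}\Big)^{-1}
\end{equation}
We recover (\ref{eq:two}) with $\mb{w}=(w,1-w)$, $\mb{H}=[\bI~\bI]^T$, $\mb{Q}_0=\diag(\bP_{1i},\bP_{2i})$, $\mb{Q}_1=\diag(\bP_{1d},\mb{0})$ and $\mb{Q}_2=\diag(\mb{0},\bP_{2d})$. Using $N$ blocks gives the split CIF for $N$ estimates, a full matrix $\mb{Q}_0$ gives the extension in \cite{Cros2025}, and a general $\mb{H}$ allows estimates of parts of the state. In applications the weights sum to one, but the proofs do not need this.

Fix a base point $\mb{w}$ and a direction $\mb{h}\in\mathbb{R}^N$. The corresponding \textit{weight line} consists of the points $\mb{w}+t\mb{h}$ whose entries are all positive. On it we write $\bP[t]=\bP(\mb{w}+t\mb{h})$, and likewise $f[t]$ for an objective $f$. Derivatives are taken in $t$, and an omitted argument means $t=0$. Define
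\begin{gather*}
x_0=0,\qquad x_j=-h_j/w_j\quad(1\leq j\leq N)\\
x_-=\min_{0\leq j\leq N}x_j,\qquad x_+=\max_{0\leq j\leq N}x_j
\end{gather*}
Since $w_j+th_j=w_j(1-tx_j)$, the admissible values of $t$ are those with $1-tx>0$ for all $x\in[x_-,x_+]$. In the two-estimate problem we always take $\mb{h}=(1,-1)$. Derivatives in $t$ are then derivatives in $w$, and
\begin{equation} \label{eq:xpm}
x_-=-1/w,\qquad x_+=1/(1-w)
\end{equation}

Following \cite{Li2026a}, a smooth function on an open interval has \textit{$m$-th-order convexity} if its $m$-th derivative is non-negative. The conjecture of \cite{Li2026b} states that, in the two-estimate problem,
\begin{equation} \label{eq:conj}
\frac{d^m}{dw^m}\ln\det\bP(w)\geq0,\qquad \frac{d^m}{dw^m}tr\{\bP(w)\}\geq0
\end{equation}
for all $w\in(0,1)$ and all even $m\geq2$.

\section{Even-order convexity of the \textit{w}-optimization problem} \label{sec:convexity}

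The goal of this section is the following statement, which contains (\ref{eq:conj}).

\begin{theorem} \label{th:main}
Consider the general problem, any base point and direction, and any even $m\geq2$.

(a) We have $\bP^{(m)}\geq0$. Unless $\bP[t]$ is constant on the weight line, the three numbers
\begin{equation*}
(\ln\det\bP)^{(m)},\qquad (tr\{\bP\})^{(m)},\qquad (\det\bP)^{(m)}
\end{equation*}
are strictly positive. Moreover,
\begin{equation} \label{eq:lower}
(\ln\det\bP)^{(m)}\geq(m-1)!~tr\{(\bP^{-1}\bP')^m\}
\end{equation}

(b) For $f=\ln\det\bP$ and for $f=tr\{\bP\}$,
\begin{gather}
f^{(m)}f^{(m+2)}\geq\frac{m+2}{m+1}\big(f^{(m+1)}\big)^2 \label{eq:cs}\\
(m+1)x_-f^{(m)}\leq f^{(m+1)}\leq(m+1)x_+f^{(m)} \label{eq:odd}
\end{gather}
For both objectives the constants in (\ref{eq:cs}) and (\ref{eq:odd}) are best possible, already in the two-estimate problem with $n=1$.
\end{theorem}

For two estimates and $m=2$, (\ref{eq:lower}) is the final inequality of \cite{Li2021}. Every point of a weight line can serve as its base point, so (a) gives $m$-th-order convexity on the whole line. We begin the proof by removing the nested inverses in (\ref{eq:general}).

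\begin{lemma} \label{lm:lift}
There are $d\geq n$ and a symmetric $d\times d$ matrix $\bA$ with eigenvalues in $[x_-,x_+]$ such that, on the weight line,
\begin{equation} \label{eq:lift}
\bP[t]=\bL(\bI-t\bA)^{-1}\bL^T,\qquad \bL=[\bP^{1/2}~~\mb{0}]
\end{equation}
In the two-estimate problem, $\bA$ can be taken to have at most $n$ positive and at most $n$ negative eigenvalues.
\end{lemma}

\begin{proof}
We use the least-squares identity
\begin{equation} \label{eq:ls}
\min_{\mb{G}\mb{z}=\mb{y}}\mb{z}^T\mb{M}\mb{z}=\mb{y}^T(\mb{G}\mb{M}^{-1}\mb{G}^T)^{-1}\mb{y}
\end{equation}
which holds whenever $\mb{M}>0$ and $\mb{G}$ has full row rank.

Factor $\mb{Q}_0=\mb{G}_0\mb{G}_0^T$ and $\mb{Q}_j/w_j=\mb{G}_j\mb{G}_j^T$ for $j\geq1$, where the number of columns of each $\mb{G}_j$ is the rank of $\mb{Q}_j$. With matching block sizes, put
\begin{equation*}
\mb{G}=[\mb{G}_0~\cdots~\mb{G}_N],\qquad \mb{X}=\diag(x_0\bI,\dots,x_N\bI)
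\end{equation*}
Then $\mb{G}$ has full row rank, $\bI-t\mb{X}>0$, and
\begin{equation*}
\mb{Q}_0+\sum_{j=1}^N\frac{\mb{Q}_j}{w_j+th_j}=\mb{G}(\bI-t\mb{X})^{-1}\mb{G}^T
\end{equation*}
Let the columns of $\mb{U}$ be an orthonormal basis of the space of all $\mb{z}$ for which $\mb{G}\mb{z}$ lies in the range of $\mb{H}$. As $\mb{H}$ is injective, there is a unique $\bL$ with $\mb{G}\mb{U}=\mb{H}\bL$, and $\mb{G}\mb{z}=\mb{H}\mb{y}$ holds exactly when $\mb{z}=\mb{U}\mb{v}$ with $\bL\mb{v}=\mb{y}$. As $\mb{G}$ is surjective, so is $\bL$. Set $\bA=\mb{U}^T\mb{X}\mb{U}$. Applying (\ref{eq:ls}) twice gives, for every $\mb{y}$,
\begin{align*}
\mb{y}^T\bP[t]^{-1}\mb{y}&=\min_{\mb{G}\mb{z}=\mb{H}\mb{y}}\mb{z}^T(\bI-t\mb{X})\mb{z}\\
&=\min_{\bL\mb{v}=\mb{y}}\mb{v}^T(\bI-t\bA)\mb{v}\\
&=\mb{y}^T\big(\bL(\bI-t\bA)^{-1}\bL^T\big)^{-1}\mb{y}
\end{align*}
This proves the first equality in (\ref{eq:lift}). At $t=0$ it shows that $\bP^{-1/2}\bL$ has orthonormal rows, so an orthogonal change of the basis $\mb{U}$ brings $\bL$ to the stated form.

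Finally, $\bA$ is a compression of $\mb{X}$. Hence $x_-\bI\leq\bA\leq x_+\bI$, and $\bA$ has no more positive or negative eigenvalues than $\mb{X}$ has. In the two-estimate problem these counts for $\mb{X}$ are the ranks of $\bP_{2d}$ and $\bP_{1d}$.
\end{proof}

Expanding (\ref{eq:lift}) in powers of $t$ gives
\begin{equation} \label{eq:Pm}
\bP^{(m)}=m!~\bL\bA^m\bL^T\geq0
\end{equation}
for even $m$. To treat the determinant, partition
\begin{equation*}
\bA=\begin{bmatrix}\mb{C}&\mb{V}\\ \mb{V}^T&\mb{B}\end{bmatrix}
\end{equation*}
where $\mb{C}$ is $n\times n$ and $\mb{B}$ may be empty. Let $a_1\leq\dots\leq a_d$ be the eigenvalues of $\bA$. Let $b_1\leq\dots\leq b_d$ be the eigenvalues of $\mb{B}$ together with $n$ additional zeros.

\begin{lemma} \label{lm:product}
Each $b_k$ lies in the closed interval with end points $0$ and $a_k$, and
\begin{equation} \label{eq:product}
\det\bP[t]=\det\bP\cdot\prod_{k=1}^d\frac{1-tb_k}{1-ta_k}
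\end{equation}
\end{lemma}

\begin{proof}
By the Schur complement formula, the leading $n\times n$ block of $(\bI-t\bA)^{-1}$ has determinant $\det(\bI-t\mb{B})/\det(\bI-t\bA)$. This gives (\ref{eq:product}). If $b_k>0$, then $\mb{B}$ has at least $d-k+1$ eigenvalues that are $\geq b_k$. By Cauchy interlacing \cite{Horn1990} the same holds for $\bA$, so $a_k\geq b_k$. In the same way, $b_k<0$ implies $a_k\leq b_k$. If $b_k=0$ there is nothing to prove.
\end{proof}

\begin{lemma} \label{lm:measure}
Let $f=\ln\det\bP$ or $f=tr\{\bP\}$. There is a finite non-negative measure $\mu$ on $[x_-,x_+]$ with $\mu(\{0\})=0$ such that, on the weight line,
\begin{equation} \label{eq:measure}
f''[t]=\int\frac{d\mu(x)}{(1-tx)^3}
\end{equation}
If $\mu=0$, then $\bP[t]$ is constant.
\end{lemma}

\begin{proof}
For the log-determinant, (\ref{eq:product}) gives
\begin{align*}
f''[t]&=\sum_k\Big(\frac{a_k^2}{(1-ta_k)^2}-\frac{b_k^2}{(1-tb_k)^2}\Big)\\
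&=\sum_k\int_{b_k}^{a_k}\frac{2x\,dx}{(1-tx)^3}
\end{align*}
By Lemma~\ref{lm:product}, either $0\leq b_k\leq a_k$ or $a_k\leq b_k\leq0$. In both cases the $k$-th term is the integral of $(1-tx)^{-3}$ against the measure $2|x|\,dx$ on the interval between $b_k$ and $a_k$. Let $\mu$ be the sum of these measures. Its total mass is
\begin{equation*}
tr\{\bA^2\}-tr\{\mb{B}^2\}=tr\{\mb{C}^2\}+2~tr\{\mb{V}\mb{V}^T\}
\end{equation*}

For the trace, diagonalizing $\bA$ in (\ref{eq:lift}) gives $f[t]=\sum_kc_k/(1-ta_k)$ with $c_k\geq0$. Let $\mu$ be the sum of point masses $2c_ka_k^2$ at the points $a_k$. Its total mass is $f''=2~tr\{\bL\bA^2\bL^T\}$.

In both cases $\mu=0$ forces $\bA\bL^T=\mb{0}$, and then (\ref{eq:lift}) does not depend on $t$.
\end{proof}

Differentiating (\ref{eq:measure}) at $t=0$ yields
\begin{equation} \label{eq:moments}
f^{(j)}=\frac{j!}{2}\int x^{j-2}\,d\mu(x),\qquad j\geq2
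\end{equation}
Since $\mu(\{0\})=0$, this is positive for even $j$ unless $\mu=0$. So the assertions of (a) on the positivity for the log-determinant and the trace are proved, and with them the conjecture (\ref{eq:conj}).

For the determinant itself we use exponential random variables, as in the well-known probabilistic proof of Hunter's positivity theorem \cite{Hunter1977}. Write $b_k=\theta_ka_k$ with $\theta_k\in[0,1]$. Take independent random variables $Y_k$, where $Y_k$ is zero with probability $\theta_k$ and otherwise is $a_k$ times a standard exponential variable. For $t$ near zero,
\begin{equation} \label{eq:factor}
\frac{1-tb_k}{1-ta_k}=\theta_k+\frac{1-\theta_k}{1-ta_k}=\mathbb{E}\,e^{tY_k}
\end{equation}
With $Y=\sum_kY_k$, (\ref{eq:product}) becomes $\det\bP[t]=\det\bP\cdot\mathbb{E}\,e^{tY}$, so
\begin{equation*}
(\det\bP)^{(m)}=\det\bP\cdot\mathbb{E}\,Y^m\geq0
\end{equation*}
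Equality forces $Y=0$ almost surely. Then $(\ln\det\bP)''=0$, and $\bP[t]$ is constant by Lemma~\ref{lm:measure}.

Next, (\ref{eq:product}) gives
\begin{equation*}
(\ln\det\bP)^{(m)}=(m-1)!\,\big(tr\{\bA^m\}-tr\{\mb{B}^m\}\big)
\end{equation*}
The matrix $\diag(\mb{C},\mb{B})$ is the average of $\bA$ and its conjugate by $\diag(\bI,-\bI)$. On symmetric matrices, $tr\{\mb{M}^m\}$ is the $m$-th power of a Schatten norm and so is convex in $\mb{M}$. Therefore $tr\{\bA^m\}\geq tr\{\mb{C}^m\}+tr\{\mb{B}^m\}$. Since $\bP'=\bP^{1/2}\mb{C}\bP^{1/2}$, the matrix $\mb{C}$ is similar to $\bP^{-1}\bP'$, and (\ref{eq:lower}) follows.

By (\ref{eq:moments}), inequality (\ref{eq:cs}) is the Cauchy--Schwarz inequality
\begin{equation*}
\int x^{m-2}d\mu\int x^md\mu\geq\Big(\int x^{m-1}d\mu\Big)^2
\end{equation*}
and (\ref{eq:odd}) follows by integrating $x_-\leq x\leq x_+$ against $x^{m-2}d\mu$.

It remains to check sharpness. For $0\leq\beta<\alpha$, the scalar data $\bP_{1d}=1/(\alpha-\beta)$, $\bP_{1i}=\beta/(\alpha-\beta)$, $\bP_{2d}=0$, $\bP_{2i}=1$ give
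\begin{equation} \label{eq:scalar}
\bP(w)=\frac{1+\beta w}{1+\alpha w}
\end{equation}
Here $\bP[t]=\bP\cdot(1-tb)/(1-ta)$ with $a=-\alpha/(1+\alpha w)$ and $b=-\beta/(1+\beta w)$. For both objectives, (\ref{eq:moments}) thus holds with a non-zero measure supported in $[a,b]$. If $\alpha=\beta+1$ and $\beta\to\infty$, this interval shrinks to $x_-=-1/w$, so $f^{(j+1)}/f^{(j)}\to(j+1)x_-$ for each $j\geq2$. Hence (\ref{eq:cs}) and the left side of (\ref{eq:odd}) are sharp. Exchanging the two estimates gives the right side. This completes the proof of Theorem~\ref{th:main}.

\section{Objective functions with even-order convexity} \label{sec:criteria}

We now ask which other measures of the size of $\bP$ have the same property. For an $n\times n$ matrix $\bP>0$, consider the matrix means used in experimental design \cite{Pukelsheim1993}:
\begin{equation*}
\Mp(\bP)=\Big(\frac{tr\{\bP^p\}}{n}\Big)^{1/p},\qquad \mathcal{M}_0(\bP)=(\det\bP)^{1/n}
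\end{equation*}
For a smooth function $\phi:(0,\infty)\to\mathbb{R}$, we study the objectives
\begin{equation} \label{eq:F}
F(\bP)=\phi\big(1/\Mp(\bP)\big)\quad\textnormal{or}\quad F(\bP)=tr\{\phi(\bP^{-1})\}
\end{equation}
The first form includes all smooth functions of the determinant ($p=0$) and of the trace ($p=1$). The second includes all sums of a smooth function of the eigenvalues.

\begin{theorem} \label{th:criteria}
Fix $n\geq1$, an even $m\geq2$, and one of the objectives (\ref{eq:F}), with $-1\leq p\leq1$ in the first case. The following are equivalent.

(i) $(-1)^j\phi^{(j)}\geq0$ on $(0,\infty)$ for $j=1,\dots,m$.

(ii) $F(\bP(w))$ has $m$-th-order convexity on $(0,1)$ in every two-estimate problem of dimension $n$.

(iii) $F(\bP[t])$ has $m$-th-order convexity on every weight line of every general problem of dimension $n$.

If $n\geq2$ and $m\geq4$, the range of $p$ cannot be enlarged: for each real $p$ with $|p|>1$, the choice $\phi(x)=-x$ in the first objective satisfies (i) but not (ii).
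\end{theorem}

For example, let $\gamma\neq0$ and fix any even order. Then $(\det\bP)^\gamma/\gamma$ has convexity of that order for all data of dimension $n$ exactly when $\gamma\geq-1/n$, and $tr\{\bP^\gamma\}/\gamma$ has it exactly when $\gamma\geq-1$.

A smooth function has a non-negative $j$-th derivative exactly when all its $j$-th forward differences are non-negative. This property therefore passes to smooth pointwise limits, a fact we use repeatedly. The trace functions below are smooth in $t$ because the eigenvalues of a real-analytic symmetric matrix function of one variable can be chosen analytic (Rellich's theorem). For $\delta>0$, write
\begin{equation*}
\phi_\delta(x)=\phi\Big(\frac{x}{1+\delta x}\Big)
\end{equation*}

\begin{lemma} \label{lm:mobius}
Condition (i) holds if and only if $\phi_\delta^{(m)}\geq0$ on $(0,\infty)$ for every $\delta>0$.
\end{lemma}

\begin{proof}
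For $k\geq1$, the $k$-th derivative of $\sigma(x)=x/(1+\delta x)$ has sign $(-1)^{k-1}$. By the chain rule, $\phi_\delta^{(m)}$ is a sum of terms $\phi^{(j)}(\sigma)\sigma^{(k_1)}\cdots\sigma^{(k_j)}$ with $1\leq j\leq m$ and positive integers $k_1,\dots,k_j$ summing to $m$. Under (i) each term is non-negative, since $(-1)^j(-1)^{m-j}=1$.

Conversely, note that $\phi_\delta(x)$ stays bounded as $x\to\infty$. Suppose $(-1)^j\phi_\delta^{(j)}\geq0$ for some $j\geq2$. Then $(-1)^{j-1}\phi_\delta^{(j-1)}$ is non-increasing. Its limit at infinity must be zero, since otherwise $\phi_\delta$ would be unbounded there. Hence it is non-negative. Descending from $j=m$ shows that $\phi_\delta$ satisfies (i), and letting $\delta\to0$ gives (i) for $\phi$.
\end{proof}

\begin{lemma}[Hein\"avaara] \label{lm:H}
Let $\mb{M}_1$ and $\mb{M}_2$ be Hermitian matrices of equal size, let $m$ be even, and let $g:\mathbb{R}\to\mathbb{R}$ be smooth with $g^{(m)}\geq0$. Then $t\mapsto tr\{g(\mb{M}_1+t\mb{M}_2)\}$ is smooth and has a non-negative $m$-th derivative.
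\end{lemma}

This is Corollary~1.2 in the arXiv version of \cite{Heinavaara2025}. It also applies to a function $g$ given only on $(0,\infty)$, on any interval where $\mb{M}_1+t\mb{M}_2>0$. Indeed, locally in $t$ the eigenvalues stay in a compact interval of $(0,\infty)$. Multiplying $g^{(m)}$ by a non-negative smooth cutoff and integrating $m$ times extends $g$ from that interval to $\mathbb{R}$ as required.

\begin{lemma} \label{lm:block}
Let $\phi$ satisfy (i). For any symmetric $\bA$ and any $\bL$ of full row rank, put $\mb{R}(t)=\bL(\bI-t\bA)^{-1}\bL^T$. Then $tr\{\phi(\mb{R}(t)^{-1})\}$ has $m$-th-order convexity on the interval where $\bI-t\bA>0$.
\end{lemma}

\begin{proof}
After an orthogonal change of basis, $\bL=[\bL_0~\mb{0}]$ with $\bL_0$ invertible. For $\eta>0$ put $\bL_\eta=\diag(\bL_0,\eta\bI)$ and $\mb{R}_\eta(t)=\bL_\eta(\bI-t\bA)^{-1}\bL_\eta^T$. The matrix $\mb{R}_\eta(t)^{-1}$ is positive definite and affine in $t$. By Lemmas~\ref{lm:mobius} and \ref{lm:H},
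\begin{equation*}
tr\{\phi_\delta(\mb{R}_\eta(t)^{-1})\}=tr\{\phi((\mb{R}_\eta(t)+\delta\bI)^{-1})\}
\end{equation*}
has $m$-th-order convexity. As $\eta\to0$, $\mb{R}_\eta(t)$ tends to $\diag(\mb{R}(t),\mb{0})$. The right side then tends to $tr\{\phi((\mb{R}(t)+\delta\bI)^{-1})\}$ plus a multiple of $\phi(1/\delta)$ that does not depend on $t$. Drop this constant and let $\delta\to0$.
\end{proof}

The next lemma reduces the matrix means to the scalar case. Its proof follows Epstein's method of Pick functions \cite{Epstein1973}; see also \cite{Hiai2015}.

\begin{lemma} \label{lm:mean}
For $-1\leq p\leq1$ there is a non-zero finite non-negative measure $\nu$ on $[x_-,x_+]$ such that, on the weight line,
\begin{equation} \label{eq:mean}
\Mp(\bP[t])=\int\frac{d\nu(x)}{1-tx}
\end{equation}
\end{lemma}

\begin{proof}
Extend $\Mp$ to complex matrices using principal branches, with $\mathcal{M}_0(\mb{Z})=\exp(tr\{\ln\mb{Z}\}/n)$. Suppose that all eigenvalues of $\mb{Z}$ have positive real part. For $p\neq0$, their $p$-th powers lie in the convex sector $|\arg\zeta|<|p|\pi/2$, and so does the average of these powers. For $p=0$, their logarithms lie in the convex strip $|\mathrm{Im}\,\zeta|<\pi/2$. Thus $\Mp$ is holomorphic at $\mb{Z}$ and $\mathrm{Re}\,\Mp(\mb{Z})>0$. Also, for $\mb{R}>0$, $\Mp$ is continuous at $\pm\mathrm{i}\mb{R}$ with value $\pm\mathrm{i}\Mp(\mb{R})$.

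Take $\bA$ and $\bL$ from Lemma~\ref{lm:lift}. For $\mathrm{Im}\,z>0$ define
\begin{equation*}
\mb{Z}(z)=\mathrm{i}\bL(z\bI-\bA)^{-1}\bL^T,\qquad g(z)=-\mathrm{i}\Mp(\mb{Z}(z))
\end{equation*}
Since $\mathrm{Re}\,(\mathrm{i}/(z-a_k))>0$ and $\bL$ has full row rank, the Hermitian part of $\mb{Z}(z)$ is positive definite. So its eigenvalues have positive real part, and $g$ maps the upper half-plane holomorphically into the lower half-plane. Furthermore, $\mathrm{i}y\,g(\mathrm{i}y)=\Mp(y\mb{Z}(\mathrm{i}y))\to\Mp(\bP)$ as $y\to+\infty$. Nevanlinna's theorem \cite{Akhiezer1965} states that a function with these two properties has the form
\begin{equation*}
g(z)=\int_{\mathbb{R}}\frac{d\nu(x)}{z-x}
\end{equation*}
for a non-negative measure $\nu$ of total mass $\Mp(\bP)$.

The real points outside $[x_-,x_+]$ are exactly the points $1/t$ with $t\neq0$ admissible. As $z\to1/t$ we have $\mb{Z}(z)\to\mathrm{i}t\bP[t]$. Hence $g$ extends continuously to these points, with the real values $t\Mp(\bP[t])$. By the Stieltjes inversion formula, $\nu$ is supported in $[x_-,x_+]$. Letting $z\to1/t$ now gives (\ref{eq:mean}) for $t\neq0$. The case $t=0$ is the value of the total mass.
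\end{proof}

We can now prove Theorem~\ref{th:criteria}. Assume (i). For the second objective in (\ref{eq:F}), (iii) follows from Lemmas~\ref{lm:lift} and \ref{lm:block}. For the first, approximate $\nu$ in (\ref{eq:mean}) weakly by finitely supported non-negative measures on $[x_-,x_+]$ of the same mass. This exhibits $\Mp(\bP[t])$ as a pointwise limit of sums $\sum_kc_k/(1-t\xi_k)$ with $c_k>0$. Each sum is a $1\times1$ function $\mb{R}(t)$ as in Lemma~\ref{lm:block}, with $\bA=\diag(\xi_k)$ and the row vector $\bL=(\sqrt{c_k})$. Passing to the limit gives (iii). Clearly (iii) implies (ii).

Assume (ii). For $s,\delta,\kappa>0$ take
\begin{equation*}
\bP_{1d}=\bI/s,\quad \bP_{1i}=\delta\bI,\quad \bP_{2d}=\mb{0},\quad \bP_{2i}=\kappa\bI
\end{equation*}
As $\kappa\to\infty$, the objective tends to $\phi_\delta(sw)$ or to $n\phi_\delta(sw)$. Hence $\phi_\delta^{(m)}\geq0$ on $(0,s)$ for every $s$, and Lemma~\ref{lm:mobius} gives (i).

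Finally let $n\geq2$, $m\geq4$ and $|p|>1$, and suppose that $-1/\Mp$ satisfies (ii). Repeat the last argument with $\bP_{1d}=\diag(1/s,0,\dots,0)$ and $\bP_{1i}=\diag(\delta,1,\dots,1)$. It shows that the function $-((x^{-p}+n-1)/n)^{-1/p}$ satisfies (i). After positive rescalings of the argument and the value, so does $\psi(x)=-(1+x^{-p})^{-1/p}$. However,
\begin{equation*}
\psi''(x)=(p+1)\,x^{p-1}(1+x^p)^{-2-1/p}
\end{equation*}
For $p<-1$ this is negative. For $p>1$ it is positive and tends to zero as $x\to0$, so $\psi'''>0$ somewhere. Both cases contradict (i), and Theorem~\ref{th:criteria} is proved.

\section{Form and solution of the two-estimate problem} \label{sec:two}

The product formula (\ref{eq:product}) has a converse. As a result, any property of $\det\bP(w)$ that is valid in all dimensions is a property of one explicit family of rational functions.

\begin{theorem} \label{th:form}
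In every two-estimate problem of dimension $n$,
\begin{equation} \label{eq:form}
\det\bP(w)=c\prod_{k=1}^n\frac{1+\beta_kw}{1+\alpha_kw}\cdot\frac{1+\tilde\beta_k(1-w)}{1+\tilde\alpha_k(1-w)}
\end{equation}
for some $c>0$, $0\leq\beta_k\leq\alpha_k$ and $0\leq\tilde\beta_k\leq\tilde\alpha_k$. Conversely, every function of this form equals $\det\bP(w)$ for a two-estimate problem of dimension $2n$ with diagonal data.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm:product} at the base point $1/2$, so that $t=w-1/2$ and $|a_k|\leq2$. Discard the factors with $a_k=b_k$; these include all factors with $a_k=0$. By Lemma~\ref{lm:lift}, at most $n$ factors remain for each sign of $a_k$.

The first equality in (\ref{eq:factor}) holds for all $|t|<1/2$. It shows that every factor is at least $1/2$, and that a remaining factor with $|a_k|=2$ would be unbounded. But $\bP(w)$ is bounded, because $\bP(w)\leq\bP_1(w)\leq\bP_1(1/2)$ for $w\geq1/2$ and $\bP(w)\leq\bP_2(w)\leq\bP_2(1/2)$ for $w\leq1/2$. So $|b_k|<|a_k|<2$ in each remaining factor. Put
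\begin{equation*}
\alpha=\frac{2|a_k|}{2-|a_k|},\qquad \beta=\frac{2|b_k|}{2-|b_k|}
\end{equation*}
The factor is then a positive multiple of $(1+\beta u)/(1+\alpha u)$, where $u=w$ if $a_k<0$ and $u=1-w$ if $a_k>0$. Padding with factors equal to one gives (\ref{eq:form}).

Conversely, each non-constant factor in (\ref{eq:form}) is realized by the scalar problem (\ref{eq:scalar}) or by its mirror image. A factor equal to one is realized by $\bP_{1d}=\bP_{2d}=0$ and $\bP_{1i}=\bP_{2i}=2$. Place these $2n$ scalar problems on the diagonal and multiply all data by $c^{1/(2n)}$.
\end{proof}

Lemma~\ref{lm:measure} also provides a region of quadratic convergence for Newton's method that depends only on the position of the minimizer. We reach this region by bisection on a logarithmic scale, a combination used by Ye \cite{Ye1994} for other root-finding problems. Let $f=\ln\det\bP$ or $f=tr\{\bP\}$. Given an integer $K\geq1$, put $\varepsilon=2^{-2^K}$ and proceed as follows.
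\begin{enumerate}
\item If $f'(\varepsilon)\geq0$, return $\varepsilon$. Otherwise, if $f'(1-\varepsilon)\leq0$, return $1-\varepsilon$.
\item Starting from $[\varepsilon,1-\varepsilon]$, do $K+2$ bisection steps for $f'=0$, taking midpoints in the variable $\ell=\ln(w/(1-w))$. Let $u_0$ be the weight at the $\ell$-midpoint of the final bracket.
\item Compute $u_{k+1}=u_k-f'(u_k)/f''(u_k)$ for $k=0,\dots,K-1$, and return $u_K$.
\end{enumerate}

\begin{theorem} \label{th:newton}
In exact arithmetic, for every two-estimate problem of any dimension, this procedure is well defined and returns a weight within $\varepsilon$ of a minimizer of $f$ on $[0,1]$. It evaluates $f'$, or $f'$ and $f''$, at no more than $2K+4=2\log_2\log_2(1/\varepsilon)+4$ points.
\end{theorem}

\begin{proof}
The count is immediate. If step 1 returns, the claim follows from convexity. Otherwise $\bP(w)$ is not constant, so $f''>0$ by Theorem~\ref{th:main}, and $f$ has a unique minimizer $w^*\in(\varepsilon,1-\varepsilon)$. Put $\rho=\min(w^*,1-w^*)$ and $e_k=|u_k-w^*|/\rho$.

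The initial bracket has $\ell$-length less than $2^{K+1}\ln2$, so $|\ell(u_0)-\ell(w^*)|\leq(\ln2)/4$. Both $\ln w$ and $\ln(1-w)$ are $1$-Lipschitz functions of $\ell$. Hence $e_0\leq2^{1/4}-1<1/4$.

Apply Lemma~\ref{lm:measure} at the base point $w^*$. By (\ref{eq:xpm}), $|x|\leq1/\rho$ on the support of $\mu$. Since $f'[0]=0$, integrating (\ref{eq:measure}) gives
\begin{align*}
f'[t]&=t\int\frac{1-tx/2}{(1-tx)^2}\,d\mu(x)\\
tf''[t]-f'[t]&=\frac{t}{2}\int\frac{tx(3-tx)}{(1-tx)^3}\,d\mu(x)
\end{align*}
Suppose $e_k\leq1/4$ and take $t=u_k-w^*$. Then $|tx|\leq e_k$ on the support of $\mu$, and $u_{k+1}-w^*=(tf''[t]-f'[t])/f''[t]$. Comparison with (\ref{eq:measure}) gives
\begin{equation*}
e_{k+1}\leq e_k^2(3+e_k)/2\leq2e_k^2
\end{equation*}
By induction all iterates satisfy $e_k\leq1/4$ and so lie in $(0,1)$. Finally, $|u_K-w^*|\leq2e_K\leq(2e_0)^{2^K}\leq\varepsilon$.
\end{proof}

For instance, $14$ evaluation points always suffice for accuracy $2^{-32}$.

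\section{Conclusion}

This note proves the conjecture of \cite{Li2026b} and thereby extends the convexity results of \cite{Li2021} and \cite{Li2026a} to every even order, to the determinant and the trace as well as the log-determinant, and to any number of estimates. Among the smooth objectives (\ref{eq:F}) with $|p|\leq1$, convexity of a given even order for all data is decided by the signs of finitely many derivatives of $\phi$. For two estimates and the determinant or trace criterion, users of the split CIF can fix the number of optimization steps in advance from the required accuracy alone, apart from rounding errors.

\begin{thebibliography}{99}

\bibitem{Li2021}
H.~Li, ``On $w$-optimization of the split covariance intersection filter,'' arXiv:2101.10159, 2021.

\bibitem{Julier2001}
S.~Julier and J.~Uhlmann, ``General decentralized data fusion with covariance intersection (CI),'' in \emph{Handbook of Multisensor Data Fusion}. CRC Press, 2001.

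\bibitem{Li2013}
H.~Li, F.~Nashashibi, and M.~Yang, ``Split covariance intersection filter: Theory and its application to vehicle localization,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~14, no.~4, pp.~1860--1871, 2013.

\bibitem{Li2026a}
H.~Li, ``Guaranteed fast implementation of the split covariance intersection filter: Nested Newton method thanks to the fourth-order convexity of $w$-optimization,'' arXiv:2606.09505, 2026.

\bibitem{Li2026b}
H.~Li, ``Conjecture about arbitrary even-order convexity of $w$-optimization of the Split CIF,'' arXiv:2606.27260, 2026.

\bibitem{Cros2025}
C.~Cros, P.-O.~Amblard, C.~Prieur, and J.-F.~Da~Rocha, ``Revisiting split covariance intersection: Correlated components and optimality,'' arXiv:2501.07915, 2025.

\bibitem{Anderson1969}
W.~N.~Anderson and R.~J.~Duffin, ``Series and parallel addition of matrices,'' \emph{J. Math. Anal. Appl.}, vol.~26, pp.~576--594, 1969.

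\bibitem{Anderson1975}
W.~N.~Anderson and G.~E.~Trapp, ``Shorted operators. II,'' \emph{SIAM J. Appl. Math.}, vol.~28, pp.~60--71, 1975.

\bibitem{Heinavaara2025}
O.~Hein\"avaara, ``Tracial joint spectral measures,'' \emph{Invent. Math.}, 2025; arXiv:2310.03227.

\bibitem{Horn1990}
R.~A.~Horn and C.~R.~Johnson, \emph{Matrix Analysis}. Cambridge University Press, 1990.

\bibitem{Hunter1977}
D.~B.~Hunter, ``The positive-definiteness of the complete symmetric functions of even order,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~82, pp.~255--258, 1977.

\bibitem{Pukelsheim1993}
F.~Pukelsheim, \emph{Optimal Design of Experiments}. Wiley, 1993.

\bibitem{Epstein1973}
H.~Epstein, ``Remarks on two theorems of E.~Lieb,'' \emph{Comm. Math. Phys.}, vol.~31, pp.~317--325, 1973.

\bibitem{Hiai2015}
F.~Hiai, ``Concavity of certain matrix trace and norm functions. II,'' arXiv:1507.00853, 2015.

\bibitem{Akhiezer1965}
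N.~I.~Akhiezer, \emph{The Classical Moment Problem and Some Related Questions in Analysis}. Oliver and Boyd, 1965.

\bibitem{Ye1994}
Y.~Ye, ``Combining binary search and Newton's method to compute real roots for a class of real functions,'' \emph{J. Complexity}, vol.~10, pp.~271--280, 1994.

\end{thebibliography}

\end{document}
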